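\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\DeclareMathOperator{\prox}{prox}
\newcommand{\sX}{{\mathsf X}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\ps}[1]{\langle #1\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for the Constant Step\\
Stochastic Douglas-Rachford Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic Douglas-Rachford algorithm addresses the minimization of a sum
of two expected convex functions, using one sample of each per iteration.
Salim, Bianchi and Hachem showed that, for a small constant step, its iterates
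spend most of their time near the solution set. Their argument goes through a
differential inclusion and the invariant measures of a Markov chain. We give
an elementary proof, in which a single inequality is summed over the
iterations. The idea is to subtract from each random function its tangent at a
solution before taking Moreau envelopes. The proof uses three of the eight
original assumptions and does not need supercoercivity. It also applies to the
hinge loss with an overlapping group penalty.
\end{abstract}

\section{Introduction}

Regularized learning and estimation tasks often take the form
\begin{equation}\label{eq:problem}
\min_{x\in\sX}\ F(x)+G(x),\qquad
F(x)=\int f(x,s)\,\mu(ds),\quad G(x)=\int g(x,s)\,\mu(ds).
\end{equation}
Here $\sX$ is a Euclidean space and $(\Xi,\mathcal G,\mu)$ is a probability
space. The functions $F$, $G$, $f(\cdot,s)$ and $g(\cdot,s)$ belong to the
class $\Gamma_0(\sX)$ of proper lower semicontinuous convex functions. Given a
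step $\gamma>0$ and independent samples $\xi_1,\xi_2,\dots$ from $\mu$, the
stochastic form of the Douglas-Rachford algorithm~\cite{LM} is
\begin{equation}\label{eq:algo}
\begin{aligned}
y_{n+1}&=\prox_{\gamma f(\cdot,\xi_{n+1})}(x_n),\\
z_{n+1}&=\prox_{\gamma g(\cdot,\xi_{n+1})}(2y_{n+1}-x_n),\\
x_{n+1}&=x_n+z_{n+1}-y_{n+1}.
\end{aligned}
\end{equation}
The domain of $g(\cdot,s)$ may depend on $s$, and $G(x_n)$ may be infinite.
The objective is therefore not a usable measure of progress.

Salim, Bianchi and Hachem~\cite[Theorem~1]{SBH} showed that the iterates
concentrate near $S=\arg\min(F+G)$, in the Ces\`aro sense, when $n\to\infty$
and then $\gamma\to0$. Their proof is outlined in~\cite[Section~4]{SBH}, which
refers to the report~\cite{SBHreport} for details, and it follows the method
of~\cite{BHS}. Our comparison is with that outline, which has three stages.
First, the interpolated iterates converge in law to the solution of a
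differential inclusion. Second, the invariant measures of the chain $(x_n)$
exist and form a tight family, because of a drift inequality
\begin{equation}\label{eq:old}
\bE_n\|x_{n+1}-x_\star\|^2\le\|x_n-x_\star\|^2-\alpha\gamma\Psi_0(x_n)+C\gamma .
\end{equation}
In this inequality $x_\star\in S$, $\bE_n$ is the expectation given the past,
and $\Psi_0$ is the sum of the expected Moreau envelopes of $f$ and $g$.
Third, the cluster points of these measures as $\gamma\to0$ are shown to be
invariant for the semiflow of the inclusion, and the theorem is deduced from
this. We know of no other proof.

Several related results are available. A stochastic Douglas-Rachford method
with deterministic $G$ is studied in~\cite{SL}. The convergence in law of the
chain at a fixed step, when it has an invariant measure, is treated
in~\cite{HLS}. Expected Moreau envelopes are used in~\cite{PN,Pat} to analyze
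the stochastic proximal point algorithm directly; the distance bounds
of~\cite{Pat} assume a quadratic growth condition on the envelope. Under a
second moment condition at one solution, \cite{CCP} treats stochastic
Krasnoselskii-Mann iterations with small relaxation parameters, and \cite{Mad}
treats the stochastic proximal gradient algorithm with vanishing steps, a
common domain and local moment bounds.

In this paper we prove the theorem of~\cite{SBH} by replacing~\eqref{eq:old}
with
\begin{equation}\label{eq:new}
\bE_n\|x_{n+1}-x_\star\|^2\le\|x_n-x_\star\|^2-\gamma\Psi(x_n)+C\gamma^2 ,
\end{equation}
where $\Psi\ge0$ is finite, convex, independent of $\gamma$, and
\emph{vanishes exactly on $S$}. Summing~\eqref{eq:new} gives the theorem, with
no continuous time limit and no invariant measure. To construct $\Psi$, we
subtract from $f(\cdot,s)$ and $g(\cdot,s)$ their tangents at $x_\star$, and
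take Moreau envelopes afterwards. Smoothing the terms of an expectation
usually moves its minimizers. After the subtraction, however, all the terms
have a common minimizer, and smoothing leaves $S$ unchanged.

The ingredients have precedents. The use of $\|x-x_\star\|^2$ together with
envelopes and square integrable subgradients at $x_\star$ comes
from~\cite{SBH,BHS}. A step dependent drift term centered at these
subgradients appears in~\cite[Eq.~(6)]{BHS}, where it serves to prove
stability. The tangent is subtracted in~\cite[Lemma~3.4]{Mad} to justify a
conditional expectation. That envelopes preserve the solutions of a feasibility
problem is well known, see~\cite[Section~1.2]{Pat}. The gradient
bound~\eqref{eq:smooth} and the final summation are standard for stochastic
gradient methods~\cite{GG}. Our contribution is the choice of $\Psi$ and the
observation that it makes the rest of the original argument unnecessary.

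Section~\ref{sec:not} fixes the notations and Section~\ref{sec:th} states the
theorem. The whole proof is in Section~\ref{sec:proof}.
Section~\ref{sec:app} extends it to the nonsmooth example of~\cite{SBH}.

\section{Notations}\label{sec:not}

For $h\in\Gamma_0(\sX)$ and $\lambda>0$, the Moreau envelope of $h$ is the
finite convex function
\[
h_\lambda(x)=\min_{y\in\sX}\Big\{h(y)+\frac{\|x-y\|^2}{2\lambda}\Big\}.
\]
The minimum is attained at a unique point $y=\prox_{\lambda h}(x)$, which
satisfies $x-y\in\lambda\,\partial h(y)$, where $\partial h$ is the
subdifferential~\cite{BC}. We write $d(x,S)$ for the distance from $x$ to $S$.

As usual, $f$ and $g$ are understood to be normal integrands. Envelopes and
proximity operators of convex normal integrands are measurable in $s$ and
continuous in $x$, hence jointly measurable~\cite[Chapter~14]{RW}. We discard
once and for all the $\mu$-null sets on which the assumptions below fail.

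The sequence~\eqref{eq:algo} is written $(x_n^{\gamma,\nu})$ when $x_0$ has
law $\nu$ and is independent of $(\xi_n)$. Its averages are
$\bar x_n^{\gamma,\nu}=\frac1n\sum_{k=1}^n x_k^{\gamma,\nu}$. Superscripts are
omitted in proofs.

\section{Main convergence theorem}\label{sec:th}

Three hypotheses are needed.

\begin{assumption}\label{as:smooth}
For some $L>0$ and $\mu$-almost every $s$, the function $f(\cdot,s)$ is
differentiable on $\sX$ with an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:rep}
There are $x_\star\in S$ and square integrable maps $a,b:\Xi\to\sX$ such that
$\int(a+b)\,d\mu=0$ and, for $\mu$-almost every $s$,
$a(s)=\nabla f(x_\star,s)$ and $b(s)\in\partial g(x_\star,s)$.
\end{assumption}

\begin{assumption}\label{as:coer}
$F(x)+G(x)\to+\infty$ as $\|x\|\to\infty$.
\end{assumption}

Set $m(s)=\|a(s)\|^2+\|b(s)\|^2$ and $\sigma^2=\int m\,d\mu$.

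\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:smooth}--\ref{as:coer}, for every $\delta>0$ there is
a constant $K_\delta$ such that
\begin{equation}\label{eq:bound}
\frac1{n+1}\sum_{k=0}^n\bE\,d(x_k^{\gamma,\nu},S)\le
\delta+K_\delta\Big(\frac{\int\|x-x_\star\|^2\,\nu(dx)}{\gamma(n+1)}
+7\sigma^2\gamma\Big)
\end{equation}
for all $n\ge0$, all $\gamma\in(0,\frac1{6L}]$ and all laws $\nu$ with a finite
second moment. Consequently, for every such $\nu$ and every $\varepsilon>0$,
\begin{align}
\limsup_{n\to\infty}\frac1{n+1}\sum_{k=0}^n
\bP\big(d(x_k^{\gamma,\nu},S)>\varepsilon\big)
&\xrightarrow[\gamma\to0]{}0,\label{eq:c1}\\
\limsup_{n\to\infty}\ \bP\big(d(\bar x_n^{\gamma,\nu},S)\ge\varepsilon\big)
&\xrightarrow[\gamma\to0]{}0,\label{eq:c2}\\
\limsup_{n\to\infty}\ d\big(\bE\,\bar x_n^{\gamma,\nu},S\big)
&\xrightarrow[\gamma\to0]{}0.\label{eq:c3}
\end{align}
\end{theorem}

This statement contains~\cite[Theorem~1]{SBH}, whose conclusions are
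\eqref{eq:c1}--\eqref{eq:c3}. Our three assumptions are Assumptions~5, 6
and~7(a) of that paper. Its Assumption~7(b), supercoercivity, implies~7(a) and
is required there for~\eqref{eq:c2} and~\eqref{eq:c3}. We do not need it. Nor
do we use the moment bounds, the linear regularity of the domains or the
estimates on the proximity operators in its Assumptions~1--4 and~8.

Note that
$|f(x,s)-f(x_\star,s)|\le\|a(s)\|\,\|x-x_\star\|+\frac L2\|x-x_\star\|^2$, so
the proper function $F$ is finite everywhere. Hence $F+G\in\Gamma_0(\sX)$, and
$F(x_\star)$ and $G(x_\star)$ are finite. The set $S$ is nonempty and convex,
and it is compact by Assumption~\ref{as:coer}.

\section{Convergence proof}\label{sec:proof}

The algorithm commutes with translations, so we may assume that $x_\star=0$.
Define
\[
p(x,s)=f(x,s)-f(0,s)-\ps{a(s),x},\qquad
q(x,s)=g(x,s)-g(0,s)-\ps{b(s),x}.
\]
These convex normal integrands are nonnegative and vanish at $x=0$. Since
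$\int(a+b)\,d\mu=0$,
\begin{equation}\label{eq:gap}
\int\big(p(x,s)+q(x,s)\big)\,\mu(ds)=(F+G)(x)-\min(F+G)\in[0,+\infty].
\end{equation}
Let $\psi=p_{1/L}+q_{1/L}$ be the sum of their Moreau envelopes in $x$, and let
$\Psi$ be its mean:
\begin{equation}\label{eq:psi}
\begin{aligned}
\psi(x,s)&=\min_{y,z\in\sX}\Big\{p(y,s)+q(z,s)
+\frac L2\big(\|x-y\|^2+\|x-z\|^2\big)\Big\},\\
\Psi(x)&=\int\psi(x,s)\,\mu(ds).
\end{aligned}
\end{equation}
We first check that $\Psi$ controls the distance to $S$.

\begin{lemma}\label{lem:growth}
For every $\delta>0$ there is $K_\delta>0$ such that
$d(x,S)\le\delta+K_\delta\Psi(x)$ for all $x\in\sX$.
\end{lemma}

\begin{proof}
The choice $y=z=0$ gives $0\le\psi(x,s)\le L\|x\|^2$. Thus $\Psi$ is finite and
convex, hence continuous. The minimum in~\eqref{eq:psi} is attained and all its
terms are nonnegative, so $\psi(x,s)=0$ if and only if $p(x,s)=q(x,s)=0$.
By~\eqref{eq:gap}, $\Psi$ vanishes exactly on $S$.

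It follows that $\Psi\ge c$ on the compact set $\{d(\cdot,S)=\delta\}$, for
some $c>0$. Suppose that $d(x,S)>\delta$. Let $\pi$ be the projection of $x$
onto $S$ and let $t=\delta/d(x,S)$. The point $(1-t)\pi+tx$ is at distance
$\delta$ from $S$, so convexity gives $c\le(1-t)\Psi(\pi)+t\Psi(x)=t\Psi(x)$.
Hence $K_\delta=\delta/c$ works.
\end{proof}

Next comes a deterministic estimate for one iteration. Its mean
is~\eqref{eq:new}.

\begin{lemma}\label{lem:step}
Let $0<\gamma\le\frac1{6L}$, $x\in\sX$ and $s\in\Xi$. Set
$y=\prox_{\gamma f(\cdot,s)}(x)$, $z=\prox_{\gamma g(\cdot,s)}(2y-x)$ and
$x^+=x+z-y$. Then
\begin{equation}\label{eq:step}
\|x^+\|^2+\gamma\psi(x,s)\le\|x\|^2-2\gamma\ps{a(s)+b(s),x}+7\gamma^2m(s).
\end{equation}
\end{lemma}

\begin{proof}
We omit $s$ and put $r=\|x-y\|^2+\|x-z\|^2$. Expand the squares, then use
$x-y\in\gamma\,\partial f(y)$ and $2y-x-z\in\gamma\,\partial g(z)$:
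\begin{align}
\|x\|^2-\|x^+\|^2
&=2\ps{x-y,y}+2\ps{2y-x-z,z}+\|y-z\|^2\nonumber\\
&\ge2\gamma\big(f(y)-f(0)\big)+2\gamma\big(g(z)-g(0)\big)+\|y-z\|^2\nonumber\\
&=2\gamma\big(p(y)+q(z)\big)+2\gamma\big(\ps{a,y}+\ps{b,z}\big)+\|y-z\|^2 .
\label{eq:basic}
\end{align}
We bound the last two terms from below. The inequality
$2\gamma\ps{u,v}\ge-4\gamma^2\|u\|^2-\frac14\|v\|^2$, applied to the pairs
$(a,y-x)$ and $(b,z-x)$, gives
\begin{equation}\label{eq:lin}
2\gamma\big(\ps{a,y}+\ps{b,z}\big)\ge2\gamma\ps{a+b,x}-\frac r4-4\gamma^2m .
\end{equation}
Since $\nabla p$ is $L$-Lipschitz,
$0\le p\big(y-\frac1L\nabla p(y)\big)\le p(y)-\frac1{2L}\|\nabla p(y)\|^2$.
Therefore
\begin{equation}\label{eq:smooth}
\|x-y\|^2=\gamma^2\|\nabla p(y)+a\|^2\le\gamma^2\big(4Lp(y)+2m\big).
\end{equation}
Now $r\le3\|x-y\|^2+2\|y-z\|^2$ and $6L\gamma\le1$, so
\begin{equation}\label{eq:yz}
\|y-z\|^2\ge\frac r2-\frac32\|x-y\|^2\ge\frac r2-\gamma p(y)-3\gamma^2m .
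\end{equation}
Inserting~\eqref{eq:lin} and~\eqref{eq:yz} in~\eqref{eq:basic} yields
\[
\|x\|^2-\|x^+\|^2\ge
\Big[\gamma p(y)+2\gamma q(z)+\frac r4\Big]+2\gamma\ps{a+b,x}-7\gamma^2m .
\]
As $q\ge0$ and $\frac14\ge\frac{\gamma L}2$, the bracket is at least
$\gamma\psi(x)$ by~\eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply~\eqref{eq:step} with $x=x_k$ and $s=\xi_{k+1}$, which are independent. If
$\bE\|x_k\|^2<\infty$, the inner product is integrable and has mean zero, so
\[
\bE\|x_{k+1}\|^2+\gamma\,\bE\Psi(x_k)\le\bE\|x_k\|^2+7\sigma^2\gamma^2 .
\]
By induction, all second moments are finite and this holds for every $k$.
Summing over $k=0,\dots,n$ gives
\[
\frac1{n+1}\sum_{k=0}^n\bE\Psi(x_k)\le
\frac{\bE\|x_0\|^2}{\gamma(n+1)}+7\sigma^2\gamma ,
\]
and Lemma~\ref{lem:growth} turns this into~\eqref{eq:bound}.

Let $D_n$ be the left side of~\eqref{eq:bound}. Letting $n\to\infty$, then
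$\gamma\to0$, then $\delta\to0$ shows that $\limsup_nD_n\to0$ as $\gamma\to0$.
Markov's inequality gives~\eqref{eq:c1}. Finally, $d(\cdot,S)$ is convex, so
Jensen's inequality gives
\[
d(\bE\,\bar x_n,S)\le\bE\,d(\bar x_n,S)\le\frac{n+1}n\,D_n .
\]
This proves~\eqref{eq:c3} and, by Markov's inequality again, \eqref{eq:c2}.
\end{proof}

\section{Application to structured regularization}\label{sec:app}

The experiments of~\cite[Section~5]{SBH} concern a support vector machine with
an overlapping group lasso penalty. Let $\sX=\bR^N$, let $I_1,\dots,I_M$ be
subsets of $\{1,\dots,N\}$, and let $x_I$ be the subvector of $x$ indexed by
$I$. A sample $s=(w,\eta,j)$ consists of a feature vector $w\in\sX$, a label
$\eta\in\{-1,1\}$ and an index $j$ uniform on $\{1,\dots,M\}$. The functions are
\[
f(x,s)=\max\big(0,1-\eta\ps{x,w}\big),\qquad g(x,s)=M\|x_{I_j}\|,
\]
so that $G(x)=\sum_j\|x_{I_j}\|$. The hinge loss is not differentiable, so
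\cite[Theorem~1]{SBH} does not apply to this example. The proof above does.

\begin{proposition}
Suppose that $\bE\|w\|^2<\infty$ and that the sets $I_j$ cover
$\{1,\dots,N\}$. Then the conclusions of Theorem~\ref{th:main} hold, with
$L=1$ and $\sigma^2=\bE\|w\|^2+M^2$.
\end{proposition}

\begin{proof}
The functions $F$ and $G$ are finite and convex, with $F\ge0$ and
$G(x)\ge\|x\|$. Hence $S$ is nonempty, convex and compact. Pick $x_\star\in S$,
so that $0\in\partial F(x_\star)+\partial G(x_\star)$. We use the following
interchange rule~\cite{RW82}: if $h$ is a convex normal integrand and
$h(x,\cdot)$ is integrable for every $x$, then every subgradient of
$\int h(\cdot,s)\,\mu(ds)$ at $x$ is the integral of an integrable selection of
$s\mapsto\partial h(x,s)$. It provides $a(s)\in\partial f(x_\star,s)$ and
$b(s)\in\partial g(x_\star,s)$ with $\int(a+b)\,d\mu=0$.

The functions $f(\cdot,s)$ and $g(\cdot,s)$ are Lipschitz with constants
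$\|w\|$ and $M$. Take $m(s)=\|w\|^2+M^2$ in Section~\ref{sec:proof}. Then
$\|a\|^2+\|b\|^2\le m$, which is enough for~\eqref{eq:lin}. Smoothness was used
in that section only for the upper bound on $\|x-y\|^2$ in~\eqref{eq:smooth}.
That bound holds here because $\|x-y\|\le\gamma\|w\|$. The rest of the proof is
unchanged.
\end{proof}

\begin{thebibliography}{99}

\bibitem{LM}
P.-L. Lions and B. Mercier, ``Splitting algorithms for the sum of two nonlinear
operators,'' \emph{SIAM J. Numer. Anal.}, vol.~16, no.~6, pp.~964--979, 1979.

\bibitem{SBH}
A. Salim, P. Bianchi, and W. Hachem, ``A constant step stochastic
Douglas-Rachford algorithm with application to non separable
regularizations,'' in \emph{Proc. IEEE ICASSP}, 2018. arXiv:1804.00934.

\bibitem{SBHreport}
A. Salim, P. Bianchi, and W. Hachem, ``A stochastic Douglas-Rachford algorithm
with constant step size,'' technical report, 2017, as cited in~\cite{SBH}.

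\bibitem{BHS}
P. Bianchi, W. Hachem, and A. Salim, ``A constant step Forward-Backward
algorithm involving random maximal monotone operators,'' arXiv:1702.04144,
version of April 2018.

\bibitem{SL}
Z. Shi and R. Liu, ``Online and stochastic Douglas-Rachford splitting method
for large scale machine learning,'' arXiv:1308.4757, 2013.

\bibitem{HLS}
N. Hermer, D. R. Luke, and A. Sturm, ``Nonexpansive Markov operators and random
function iterations for stochastic fixed point problems,'' arXiv:2205.15897,
2022.

\bibitem{PN}
A. Patrascu and I. Necoara, ``Nonasymptotic convergence of stochastic proximal
point algorithms for constrained convex optimization,'' arXiv:1706.06297, 2017.

\bibitem{Pat}
A. Patrascu, ``New nonasymptotic convergence rates of stochastic proximal point
algorithm for stochastic convex optimization,'' arXiv:1901.08663, version of
May 2020.

\bibitem{CCP}
D. Cortild, C. Cartis, and J. Peypouquet, ``Stochastic Krasnoselskii-Mann
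iterations: convergence without uniformly bounded variance,''
arXiv:2604.22581, 2026.

\bibitem{Mad}
J. I. Madariaga, ``Convergence of the iterates of the stochastic proximal
gradient method,'' arXiv:2604.13388, 2026.

\bibitem{GG}
G. Garrigos and R. M. Gower, ``Handbook of convergence theorems for
(stochastic) gradient methods,'' arXiv:2301.11235, 2023.

\bibitem{BC}
H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator
Theory in Hilbert Spaces}, Springer, New York, 2011.

\bibitem{RW}
R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer,
Berlin, 1998.

\bibitem{RW82}
R. T. Rockafellar and R. J.-B. Wets, ``On the interchange of subdifferentiation
and conditional expectation for convex functionals,'' \emph{Stochastics},
vol.~7, no.~3, pp.~173--182, 1982.

\end{thebibliography}
\end{document}
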